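# ADAM'S REGRET BOUND: A SHORT DISPROOF AND A SHORT REPAIR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Kingma & Ba (2015) asserts an $O(\sqrt T)$ regret bound for Adam. It cannot be proved as stated, because it is false. We give a short counterexample that meets all of its hypotheses, uses no projection, and works for every admissible choice of hyper-parameters. We then prove the asserted inequality, with smaller constants, for the standard repair AMSGrad, in which the second moment estimate is replaced by its running maximum. The comparison of constants needs a normalization of the gradient bound, which we show cannot be omitted. The proof uses one summation identity three times. It is simpler than the simplest analysis known to us, and it removes that analysis's logarithmic factor and its condition relating $\beta_1$ to $\beta_2$. We also give bounds that are true for unmodified Adam.

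## 1 INTRODUCTION

Adam scales a moving average of the gradients by the inverse square root of a moving average of their squares. Kingma & Ba (2015, Theorem 4.1) state a data-dependent regret bound for it in online convex optimization. Reddi et al. (2018) found that the proof wrongly assumes decreasing effective stepsizes. They showed that projected Adam can have linear regret, and proposed AMSGrad as a remedy. The simplest regret analysis of AMSGrad that we know is due to Alacaoglu et al. (2020). Its bound has a factor $\sqrt{1+\log T}$ that is absent from the original claim, and its authors ask whether this factor can be removed.

We do not prove the original theorem. We refute it under its exact hypotheses, and give a short proof of its inequality for the repaired algorithm. For the refutation, we choose periodic gradients whose normalized steps cancel although the gradients themselves do not. For the repair, we observe that momentum cannot increase a suitably weighted sum of squares, and that AMSGrad's denominator is at least AdaGrad's. These two facts replace the technical lemmas of the earlier proofs.

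Sections 2 and 3 fix the algorithm and derive two facts about moving averages. Section 4 states the results, and section 5 compares them with earlier work. The counterexamples are in section 6, two extensions are in section 7, and the upper bounds are proved in the appendix.

---

**Algorithm 1:** Adam and bias-corrected AMSGrad, with the schedules of the original theorem. Vector operations act coordinate by coordinate.

**Require:** $\alpha>0$, $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, $\lambda\in(0,1]$, $\theta_1\in\mathbb R^d$

Set $m_0=v_0=u_0=0$ and $\beta_{1,t}=\beta_1\lambda^{t-1}$. For $t=1,2,\dots$:

1. $g_t\leftarrow\nabla f_t(\theta_t)$
2. $m_t\leftarrow\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t$ and $\widehat m_t\leftarrow m_t/(1-\beta_1^t)$
3. $v_t\leftarrow\beta_2v_{t-1}+(1-\beta_2)g_t^2$ and $\widehat v_t\leftarrow v_t/(1-\beta_2^t)$
4. $u_t\leftarrow\widehat v_t$ (Adam), or $u_t\leftarrow\max(u_{t-1},\widehat v_t)$ (AMSGrad)
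5. $\theta_{t+1}\leftarrow\theta_t-(\alpha/\sqrt t)\,\widehat m_t/\sqrt{u_t}$

---

## 2 ALGORITHM

The losses $f_t:\mathbb R^d\to\mathbb R$ are convex and differentiable. We write $g_{t,i}$ for coordinate $i$ of $g_t$, and $g_{1:t,i}=(g_{1,i},\dots,g_{t,i})$. As in the original analysis, the stabilizer $\epsilon$ in the denominator is zero. If $u_{t,i}=0$, then $g_{1:t,i}=0$ and $m_{t,i}=0$, and we read $0/0$ as $0$. The update can be written as

$$\theta_{t+1}=\theta_t-m_t/h_t,\qquad h_t=(1-\beta_1^t)\sqrt{t\,u_t}\,/\alpha,\qquad h_0=0. \tag{1}$$

### 2.1 INVERTING A MOVING AVERAGE

Let $1>b_1\ge\dots\ge b_T\ge0$. Put $c_t=b_t/(1-b_t)$ for $t\le T$, and $c_{T+1}=0$. Then

$$y_t=b_ty_{t-1}+(1-b_t)z_t\quad\Longleftrightarrow\quad z_t=(1+c_t)y_t-c_ty_{t-1}. \tag{2}$$

For any sequence with $y_0=0$, collecting the coefficient of $y_t$ gives

$$\sum_{t=1}^T\big[(1+c_t)y_t-c_ty_{t-1}\big]=\sum_{t=1}^Tw_ty_t,\qquad w_t=1+c_t-c_{t+1}. \tag{3}$$

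The weights satisfy $w_t\ge1$ and $\sum_{t=1}^T(w_t-1)=c_1$.

## 3 BIAS CORRECTION AND THE RUNNING MAXIMUM

Apply (2) and (3) with the constant rate $\beta_2$ and horizon $t$. The inputs $g_k^2$ have moving average $(1-\beta_2^k)\widehat v_k$, and the constant input $1$ has moving average $1-\beta_2^k$. Therefore

$$\sum_{k=1}^tg_k^2=\sum_{k=1}^tw_k(1-\beta_2^k)\,\widehat v_k,\qquad t=\sum_{k=1}^tw_k(1-\beta_2^k).$$

So the arithmetic mean of the squared gradients is a convex combination of $\widehat v_1,\dots,\widehat v_t$. In particular,

$$\|g_{1:t,i}\|_2^2\le t\max_{k\le t}\widehat v_{k,i}. \tag{4}$$

That is, AMSGrad's denominator $\sqrt{t\,u_{t,i}}$ is at least AdaGrad's denominator $\|g_{1:t,i}\|_2$.

## 4 CONVERGENCE ANALYSIS

Let $\theta^*$ minimize $\sum_{t\le T}f_t$ over a feasible set $\mathcal X$. The regret (Zinkevich, 2003) is

$$R(T)=\sum_{t=1}^T\big[f_t(\theta_t)-f_t(\theta^*)\big].$$

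Kingma and Ba assume that $\lambda<1$, that $\gamma=\beta_1^2/\sqrt{\beta_2}<1$, and that the gradients are bounded, by $G_\infty$ in the maximum norm. They also assume that distances between iterates are at most $D$ in the Euclidean norm and $D_\infty$ in the maximum norm. Their proof bounds distances to $\theta^*$ in the same way, so we include this among the hypotheses. Their claim, with $u_T=\widehat v_T$, is

$$R(T)\le\frac{D^2}{2\alpha(1-\beta_1)}\sum_{i=1}^d\sqrt{Tu_{T,i}}+\frac{\alpha(1+\beta_1)G_\infty}{(1-\beta_1)\sqrt{1-\beta_2}\,(1-\gamma)^2}\sum_{i=1}^d\|g_{1:T,i}\|_2+\frac{dD_\infty^2G_\infty\sqrt{1-\beta_2}}{2\alpha(1-\beta_1)(1-\lambda)^2}. \tag{KB}$$

**Theorem 4.1.** *Let $d=1$ and $\lambda<1$, with $\alpha,\beta_1,\beta_2,\theta_1$ arbitrary in Algorithm 1. Let $f_t(\theta)=g_t\theta$, where the slopes repeat the pattern $(\beta_2^{1/4},-1,0)$. Then Adam's iterates converge to a finite limit $\theta_\infty$. If $\mathcal X$ is a compact interval containing all the iterates and $\theta_\infty+1$, then*

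$$\liminf_{T\to\infty}\frac{R(T)}T\ge\frac{1-\beta_2^{1/4}}3>0.$$

Here we may take $G_\infty=1$ and $D=D_\infty=\operatorname{diam}\mathcal X$, so the right side of (KB) is $O(\sqrt T)$. Thus Theorem 4.1 and Corollary 4.2 of Kingma & Ba (2015) fail for all admissible hyper-parameters. The proof is in section 6.1.

The following positive result needs no condition on $\gamma$ and no gradient bound. It also allows constant momentum, $\lambda=1$.

**Theorem 4.2.** *Run either version of Algorithm 1. Assume that $\|\theta_t-\theta^*\|_\infty\le D_\infty$ for $t\le T$, and that each sequence $(t\,u_{t,i})_{t\le T}$ is nondecreasing. Then*

$$R(T)\le\frac{D_\infty^2}{2\alpha(1-\beta_1)}\sum_{i=1}^d\sqrt{Tu_{T,i}}+\frac{\alpha}{2(1-\beta_1)^2}\sum_{i=1}^d\sum_{t=1}^T\frac{g_{t,i}^2}{\sqrt{t\,u_{t,i}}}. \tag{5}$$

For AMSGrad the monotonicity assumption always holds.

**Corollary 4.3.** *If $\|\theta_t-\theta^*\|_\infty\le D_\infty$ for $t\le T$, then AMSGrad satisfies*

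$$R(T)\le\frac{D_\infty^2}{2\alpha(1-\beta_1)}\sum_{i=1}^d\sqrt{Tu_{T,i}}+\frac{\alpha}{(1-\beta_1)^2}\sum_{i=1}^d\|g_{1:T,i}\|_2. \tag{6}$$

*In particular, it satisfies (KB) under the hypotheses of Kingma and Ba, provided that $G_\infty\ge\sqrt{1-\beta_2}$.*

Since $G_\infty$ is only an upper bound, the proviso can always be met by enlarging it. Section 6.3 shows that some such proviso is necessary.

**Corollary 4.4.** *For Adam, under the assumptions of Theorem 4.2 and with $\|g_t\|_\infty\le G_\infty$, the second term of (5) is at most*

$$\frac{\alpha}{2(1-\beta_1)^2\sqrt{1-\beta_2}}\sum_{i=1}^d\min\Big\{2G_\infty\sqrt T,\ \sqrt{1+\log T}\,\|g_{1:T,i}\|_2\Big\},$$

*and $R(T)/T=O(1/\sqrt T)$.*

Monotonicity therefore restores the claimed rate for Adam. It does not restore (KB), because the logarithm in Corollary 4.4 is necessary (section 6.2).

## 5 RELATED WORK

**Counterexamples:** The discovery that Adam can have linear regret belongs to Reddi et al. (2018). Heilman & Mohanty (2026) cover all constant $\beta_1,\beta_2$, using slopes $(2+\delta,-1,-1)$ and the periodic limits of the moments. We take the period-three format from these papers, and the use of periodic limits from the second. In both, the iterates drift to an endpoint and a projection keeps them bounded, whereas the original algorithm has no projection. Akrout & Tweed (2021) remark that weight decay can replace the projection, and Wang & Klabjan (2022) give unconstrained stochastic examples. Our slopes make the drift vanish, so the proof needs neither a perturbation argument nor a projection lemma. It does use the decaying momentum of the original theorem, and so does not subsume the results for constant momentum.

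**The original lemmas:** Bock et al. (2018) isolated Lemma 10.4 of Kingma and Ba as an unproved conjecture. Akrout & Tweed (2021) disproved it using $g_t=1/\sqrt t$. Section 6.2 adapts their sequence to violate the regret bound itself. They also use the standard fact that a moving average does not increase the $\ell^2$ norm, of which inequality (12) below is a weighted form.

**AMSGrad:** The algorithm is due to Reddi et al. (2018). The idea of inverting the momentum recursion before estimating, used in (10), is due to Alacaoglu et al. (2020, Lemma 1). Both papers bound $m_t^2/\sqrt{v_t}$ by expanding the two moving averages, and then sum the resulting estimates. This requires $\beta_1^2<\beta_2$ and introduces the logarithm. In Alacaoglu et al. it takes a generalized Hölder inequality and two further lemmas. The proof of Corollary 4.3 replaces all three by convexity of the square, inequality (4) and a telescoping sum. It never expands $m_t$ or compares it with $v_t$.

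**AdaGrad:** The telescoping inequality (13) is standard (Auer et al., 2002; Duchi et al., 2011). Reddi et al. (2018, Theorem 5) impose a condition like (4) as a hypothesis on another variant, AdamNC. Our observation is that AMSGrad satisfies it automatically.

## 6 COUNTEREXAMPLES

All three examples have $d=1$ and $f_t(\theta)=g_t\theta$.

### 6.1 EXAMPLE: CONVERGENT ITERATES WITH LINEAR REGRET

*Proof of Theorem 4.1.* Put $a=\beta_2^{1/4}$, and extend $(g_1,g_2,g_3)=(a,-1,0)$ periodically to all integers. The recursion for $v_t$ has the positive periodic solution

$$v_t^\circ=\kappa\,(g_t^2+\beta_2g_{t-1}^2+\beta_2^2g_{t-2}^2),\qquad\kappa=(1+\beta_2+\beta_2^2)^{-1},$$

and $v_t=v_t^\circ-\beta_2^tv_0^\circ$. Since $\beta_2=a^4$,

$$v_1^\circ=\kappa(a^2+a^8)=a^2\kappa(1+a^6)=a^2v_2^\circ.$$

Hence $z_t=g_t/\sqrt{v_t^\circ}$ repeats a pattern $(z,-z,0)$, and $\sum_tz_t/\sqrt t$ converges by the alternating series test.

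Since $|m_t|\le1$, we have $|m_t-g_t|=\beta_{1,t}|m_{t-1}-g_t|\le2\lambda^{t-1}$. Thus $\widehat m_t/\sqrt{\widehat v_t}=z_t+O(\rho^t)$, where $\rho=\max(\beta_1,\beta_2,\lambda)<1$. Adam's steps therefore form a convergent series, and $\theta_t$ tends to a finite limit $\theta_\infty$. Comparison with the feasible point $\theta_\infty+1$ gives

$$R(T)\ge\sum_{t=1}^Tg_t(\theta_t-\theta_\infty)-\sum_{t=1}^Tg_t=o(T)+\frac{1-a}3\,T.\qquad\square$$

A stabilizer $\epsilon>0$ does not help. For a variable first slope $a$, the continuous function $a/(\sqrt{v_1^\circ}+\epsilon)-1/(\sqrt{v_2^\circ}+\epsilon)$ is negative at $a=0$ and positive at $a=1$. The same proof applies at any of its zeros in $(0,1)$.

Nor does it help to take all of $\mathbb R$ as the feasible set. Add to every loss one differentiable convex function that vanishes on the interval $\mathcal X$ and has slopes $\pm2$ far from it. The trajectory and the lower bound are unchanged, and the global minimizers lie in a bounded set independent of $T$.

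### 6.2 EXAMPLE: MONOTONE STEPSIZES

This example shows that (KB) can fail for Adam even when $t\,\widehat v_t$ is constant. Take $\beta_1=0$ and $\theta_1=0$. With $k_t=1+\beta_2+\dots+\beta_2^{t-1}$, set

$$g_1^2=1,\qquad g_t^2=\frac{t-k_t}{t(t-1)}\in(0,1/t]\quad(t\ge2).$$

Since $\beta_2k_{t-1}=k_t-1$, induction gives $v_t=(1-\beta_2)k_t/t$. So $t\,\widehat v_t=1$ and $\theta_{t+1}=\theta_t-\alpha g_t$. Choose $g_t$ positive if $\theta_t\ge0$, and negative otherwise. Then all iterates lie in $\mathcal X=[-\alpha,\alpha]$, and comparison with $0$ gives

$$R(T)\ge\sum_{t=1}^Tg_t\theta_t=\sum_{t=1}^T\Big(\frac{\theta_t^2-\theta_{t+1}^2}{2\alpha}+\frac\alpha2g_t^2\Big)\ge\frac\alpha2\big(\|g_{1:T}\|_2^2-1\big).$$

As $k_t$ is bounded, $\|g_{1:T}\|_2^2=\log T+O(1)$. The right side of (KB) is only $O(\sqrt{\log T})$, so (KB) fails. On this example, (5) is exact up to an additive constant.

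### 6.3 EXAMPLE: SMALL GRADIENTS

Take $\beta_1=0$, $\theta_1=0$ and $g_t=(-1)^{t-1}G_\infty$. Then $u_t=G_\infty^2$ for both algorithms, and the iterates lie in $\mathcal X=[-\alpha,0]$, so we may take $D=D_\infty=\alpha$. For even $T$,

$$R(T)=\alpha G_\infty\sum_{k=1}^{T/2}(2k-1)^{-1/2}=\alpha G_\infty\sqrt T+O(1).$$

The right side of (KB) is $\alpha G_\infty\sqrt T\,\big(\tfrac12+G_\infty/\sqrt{1-\beta_2}\big)+O(1)$. Hence (KB) fails, even for AMSGrad, when $0<G_\infty<\frac12\sqrt{1-\beta_2}$. The threshold in Corollary 4.3 cannot be lowered by more than a factor of two.

## 7 EXTENSIONS

### 7.1 PROJECTED AMSGRAD

The AMSGrad of Alacaoglu et al. (2020) has a projection and no bias correction. It uses $\bar v_0=\epsilon\mathbf 1$ with $\epsilon>0$, $\bar v_t=\max(\bar v_{t-1},v_t)$ and $h_t=\sqrt{t\,\bar v_t}/\alpha$. Starting from $\theta_1\in\mathcal X$, it projects $\theta_t-m_t/h_t$ onto $\mathcal X$ in the norm $(\sum_ih_{t,i}x_i^2)^{1/2}$.

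**Proposition 7.1.** *Let $\mathcal X$ be compact and convex, with diameter $D_\infty$ in the maximum norm. For all $\beta_1,\beta_2\in[0,1)$ and $\lambda\in(0,1]$, this algorithm satisfies*

$$R(T)\le\frac{D_\infty^2}{2\alpha(1-\beta_1)}\sum_{i=1}^d\sqrt{T\bar v_{T,i}}+\frac{\alpha(1+\beta_1)K}{1-\beta_1}\sum_{i=1}^d\|g_{1:T,i}\|_2 \tag{7}$$

*with $K=1/\sqrt{1-\beta_2}$. If $\lambda=1$ and $\beta_1^2<\beta_2$, one may also take $K=(1-\beta_1)/\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}$.*

The second choice gives their Theorem 1 with $\sqrt{1+\log T}$ replaced by $1+\beta_1$. This answers the question posed after their Corollary 1.

### 7.2 ADAM WITHOUT MONOTONICITY

One can also keep the original algorithm and hypotheses, and change only the conclusion. Put $s_t=\sqrt{t\,\widehat v_t}$ and $s_0=0$, and let $V_t=\sum_{k\le t}\max(s_k-s_{k-1},0)$ be the total increase of $s$.

**Proposition 7.2.** *If $\gamma<1$ and $\|\theta_t-\theta^*\|_\infty\le D_\infty$ for $t\le T$, then Adam satisfies*

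$$R(T)\le\frac{D_\infty^2}{2\alpha(1-\beta_1)}\sum_{i=1}^dV_{T,i}+\frac{\alpha(1+\beta_1)}{2(1-\beta_1)^2\sqrt{1-\beta_2}\,(1-\sqrt\gamma)^2}\sum_{i=1}^d\sum_{t=1}^T\frac{|g_{t,i}|}{\sqrt t}. \tag{8}$$

For bounded gradients the second term is $O(\sqrt T)$. The first need not be, as Theorem 4.1 shows.

## 8 CONCLUSION

The original regret bound for Adam fails on a single period-three sequence of linear losses. With a running maximum in the denominator and a normalized gradient bound, the inequality is true. Its third term, its condition on $\gamma$ and its momentum decay are then unnecessary, as (6) shows.

## 9 APPENDIX

### 9.1 CONVERGENCE PROOF

Take $c_t$ and $w_t$ from section 2.1 with $b_t=\beta_{1,t}$, so that $c_1=\beta_1/(1-\beta_1)$. Write $\|x\|_h^2=\sum_ih_ix_i^2$, and define

$$x_t=\theta_t-\theta^*,\qquad p_t=\langle m_t,x_t\rangle,\qquad q_t=\|m_t\|_{1/h_t}^2,\qquad\Delta_t=\|x_t\|_{h_t}^2-\|x_{t+1}\|_{h_t}^2,$$

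with $p_0=q_0=0$. Sums over $t$ run from $1$ to $T$.

*Proof of Theorem 4.2.* Substituting $x_{t+1}=x_t-m_t/h_t$ from (1) gives, in fact with equality,

$$p_t\le\tfrac12(\Delta_t+q_t),\qquad\langle m_t,x_t-x_{t+1}\rangle\le q_t. \tag{9}$$

By convexity, (2) and (9),

$$f_t(\theta_t)-f_t(\theta^*)\le\langle g_t,x_t\rangle\le(1+c_t)p_t-c_tp_{t-1}+c_tq_{t-1}.$$

Sum using (3). Since $w_t+2c_{t+1}\le1+2c_1$, we get

$$R(T)\le\sum_t(w_tp_t+c_{t+1}q_t)\le\frac12\sum_tw_t\Delta_t+\frac{1+\beta_1}{2(1-\beta_1)}\sum_tq_t. \tag{10}$$

*The first sum.* The vectors $h_t$ are nondecreasing. With $B=D_\infty^2\sum_ih_{T,i}$, we therefore have $\Delta_t\le B$ and $\sum_t\Delta_t\le\sum_t\|x_t\|^2_{h_t-h_{t-1}}\le B$. Hence

$$\sum_tw_t\Delta_t=\sum_t\Delta_t+\sum_t(w_t-1)\Delta_t\le(1+c_1)B=\frac B{1-\beta_1}. \tag{11}$$

As $h_T\le\sqrt{Tu_T}/\alpha$, this gives the first term of (5).

*The second sum.* Convexity of the square gives $m_t^2\le b_tm_{t-1}^2+(1-b_t)g_t^2$. Divide by $(1-b_t)h_t$, use $h_t\ge h_{t-1}$, and add the coordinates:

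$$(1+c_t)q_t-c_tq_{t-1}\le\|g_t\|_{1/h_t}^2. \tag{12}$$

Let $r_t=\sum_ig_{t,i}^2/\sqrt{t\,u_{t,i}}$. For $t\ge2$, the right side of (12) is $\alpha r_t/(1-\beta_1^t)\le\alpha r_t/(1-\beta_1^2)$. For $t=1$, the left side equals $\alpha r_1$, because $m_1=(1-\beta_1)g_1$. So (3) gives

$$\sum_tq_t\le\sum_tw_tq_t\le\frac\alpha{1-\beta_1^2}\sum_tr_t.$$

Inserting this in (10) gives the second term of (5). $\square$

*Proof of Corollary 4.3.* For real numbers $y_t$, let $N_t=\|y_{1:t}\|_2$ and $N_0=0$. Then

$$\sum_t\frac{y_t^2}{N_t}=\sum_t\frac{N_t^2-N_{t-1}^2}{N_t}\le2\sum_t(N_t-N_{t-1})=2N_T. \tag{13}$$

With (4), this yields $\sum_tg_{t,i}^2/\sqrt{t\,u_{t,i}}\le2\|g_{1:T,i}\|_2$, and (6) follows from (5).

To deduce (KB), use (6) with $D$ in place of $D_\infty$, which is allowed since $\|\cdot\|_\infty\le\|\cdot\|_2$. The second term of (6) is at most that of (KB), because $G_\infty\ge\sqrt{1-\beta_2}$ and $(1-\gamma)^2\le1-\gamma\le1-\beta_1^2$. $\square$

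*Proof of Corollary 4.4.* Since $\widehat v_{t,i}\ge(1-\beta_2)g_{t,i}^2$, the inner sum in (5) is at most $(1-\beta_2)^{-1/2}\sum_t|g_{t,i}|/\sqrt t$. The two bounds follow from $\sum_tt^{-1/2}\le2\sqrt T$ and from the Cauchy–Schwarz inequality. The first term of (5) is $O(\sqrt T)$ because $\widehat v_{T,i}\le G_\infty^2$. $\square$

### 9.2 PROOFS OF THE EXTENSIONS

*Proof of Proposition 7.1.* Projection onto a closed convex set is nonexpansive, and here it fixes $\theta^*$ and $\theta_t$. Thus

$$\|x_{t+1}\|_{h_t}\le\|x_t-m_t/h_t\|_{h_t},\qquad\|x_t-x_{t+1}\|_{h_t}\le\sqrt{q_t}.$$

Squaring the first inequality and combining the second with Cauchy–Schwarz gives (9). As $h_t$ is nondecreasing, (10), (11) and (12) hold as before. It remains to show that $\sum_tq_t\le2\alpha K\sum_i\|g_{1:T,i}\|_2$.

For the first value of $K$, we have $g_k^2\le K^2\bar v_t$ for $k\le t$, so $\|g_{1:t,i}\|_2\le\alpha Kh_{t,i}$. By (3) and (12), $\sum_tq_t\le\sum_t\|g_t\|^2_{1/h_t}$, and (13) gives the required bound.

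For the second value, Cauchy–Schwarz applied to $m_t=(1-\beta_1)\sum_{k\le t}\beta_1^{t-k}g_k$ gives $m_t^2\le K^2v_t$. So $\|m_{1:t,i}\|_2\le\alpha Kh_{t,i}$, and (13) gives $\sum_tq_t\le2\alpha K\sum_i\|m_{1:T,i}\|_2$. Finally, (3) and (12), taken in one coordinate with $h_t\equiv1$, give $\|m_{1:T,i}\|_2\le\|g_{1:T,i}\|_2$. $\square$

*Proof of Proposition 7.2.* Inequality (10) did not use monotonicity. Put $H_t=(1-\beta_1^t)V_t/\alpha$ and $H_0=0$. This sequence is nondecreasing. From $s_t\le V_t$ and $s_t-s_{t-1}\le V_t-V_{t-1}$, we get $h_t\le H_t$ and $h_t-h_{t-1}\le H_t-H_{t-1}$. Hence (11) holds with $B=D_\infty^2\sum_iH_{T,i}$, which gives the first term of (8).

Next, $q_t\le\frac{\alpha}{1-\beta_1}\sum_im_{t,i}^2/\sqrt{t\,v_{t,i}}$. In each coordinate, $|m_t|\le\sum_{k\le t}\beta_1^{t-k}|g_k|$, and $t\,v_t\ge k(1-\beta_2)\beta_2^{t-k}g_k^2$ for $k\le t$. Therefore

$$\frac{|m_t|}{(t\,v_t)^{1/4}}\le(1-\beta_2)^{-1/4}\sum_{k\le t}(\sqrt\gamma)^{t-k}\Big(\frac{|g_k|}{\sqrt k}\Big)^{1/2}.$$

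By the triangle inequality, convolution with $((\sqrt\gamma)^j)_{j\ge0}$ multiplies the $\ell^2$ norm by at most $1/(1-\sqrt\gamma)$. Thus

$$\sum_t\frac{m_t^2}{\sqrt{t\,v_t}}\le\frac1{\sqrt{1-\beta_2}\,(1-\sqrt\gamma)^2}\sum_t\frac{|g_t|}{\sqrt t}.$$

Inserting this in (10) gives the second term of (8). $\square$
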